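# Distributed Concave Maximization with Square-Root Regret under Adversarial Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous agents each control one variable of a concave function, see only private noisy values of it, and act at times chosen by an adversary. We show that they can converge almost surely to the maximum with regret $\sqrt T$, up to logarithmic factors, if their idle periods are bounded. For convergence alone, any prescribed bound on the lag of their clocks suffices, and some bound is necessary.

## 1. Introduction

A team of $K$ agents wants to maximize an unknown concave function. Each agent sets one variable and receives its own noisy measurements of the function. The agents have no communication links, identities, shared randomness or common clock. The *regret* of the team is the total shortfall from the maximum during the first $T$ steps.

Walrand [21] showed that such agents can converge, using an asynchronous form of the algorithms of [14] and [19]. His proof needs three bounded derivatives, bounded noise and a common update period, and it gives no rate. We ask how much the lack of communication and synchronization costs.

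A single decision maker can achieve regret $\sqrt T$, up to logarithms, for every bounded concave function, and no better order is possible [2, 15]. To our knowledge, the earlier distributed methods for this class all estimate gradients. Even with a common clock, this gives regret $T^{3/4}$ for Lipschitz functions [10]. For smooth functions, the cooperative method of [20] takes about $\epsilon^{-3}$ or $\epsilon^{-4}$ noisy steps to reach accuracy $\epsilon$. An analysis that uses only the bias and variance of the usual estimates cannot reach $\sqrt T$ [13]. That order is known for synchronous players under strong concavity [4]. Randomly activated agents are studied in [18], and synchronous teams with Lipschitz rewards in [7].

We show that the team can attain the centralized order $\sqrt T$ for every bounded concave function on a box. An adaptive adversary may vary the speeds of the agents, and the noise needs only a bounded variance. The agents need not know their number, the horizon, the variance or the bound on their idle periods. For continuous functions, the value at the point actually played also converges almost surely to the maximum. A second theorem shows how far the timing assumption can be relaxed.

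The main difficulty is drift. Testing a point to accuracy $\epsilon$ takes about $\epsilon^{-2}$ steps. Agents who count steps disagree about the end of the test by a comparable amount, and meanwhile they play a mixture of two points that may be very poor. Our agents therefore *measure time by the loss they observe*. They all suffer the same loss, so these clocks run at comparable speeds, and a disagreement costs only about $\epsilon^{-1}$. Concavity supplies the other ingredient: at an interior point that is not nearly optimal, some agent can visibly change the function on its own. That agent directs the others through the function.

Several tools are borrowed. Signalling through rewards and the use of a leader come from multi-player bandits [3, 6, 11], where the protocols rely on synchronized rounds. The election uses random access and beeps [1, 8]. The loss is measured by cumulative sum tests [17], and growing timeouts handle unknown bounds as in [9]. The leader uses an ellipsoid method based on function values, as in [2, 16].

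## 2. Algorithm and Result

Let $f:[0,1]^K\to[0,1]$ be concave, with supremum $f^*$. The initial point $\mathbf x(0)$ is arbitrary. At each step $t\ge1$, a scheduler selects a set of active agents. Each active agent $k$ chooses $x_k(t)$ and then observes $f(\mathbf x(t))+\eta_k(t)$. The other agents keep their values and observe nothing.

The steps at which an agent is active are its *ticks*. Its choices depend only on its own past values, observations and private coins. In particular, it does not know $t$. The scheduler knows $f$ and the whole past, including the coins already tossed. We assume the following.

- **(A1)** Every agent has a tick in any $\tau$ consecutive steps. (This is partial asynchrony [5].)
- **(A2)** Given everything that precedes the observations of step $t$, $\eta_k(t)$ has mean zero and variance at most $\sigma^2$.

Put $B=\max\{K,\tau,\sigma^2\}$ and $R(T)=\sum_{t\le T}(f^*-f(\mathbf x(t)))$.

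All agents run the algorithm below. Its only parameter is an integer $\kappa_0\ge\kappa_*$, where $\kappa_*$ is a sufficiently large absolute constant.

**Epochs.** Agent $k$ stores a value $z_k$, initially $x_k(0)$, and holds it for its first 16 ticks. Its epoch $j\ge1$ consists of its ticks $s_j+1,\dots,s_{j+1}$, where
$$s_1=16,\qquad \kappa_j=\kappa_0+\lceil\log_2s_j\rceil,\qquad s_{j+1}=(100\kappa_j)^{72}s_j.$$
Within an epoch we drop the index $j$ and write
$$\epsilon=s^{-1/2},\quad n=\kappa^{34}s,\quad \rho=100\kappa,\quad p=16\kappa^2,\quad N=\rho^{36}.$$
Observations are clipped to $[-\sqrt n,1+\sqrt n]$, and $y$ denotes a clipped observation.

The agent first holds $z_k$ for $2n$ ticks and lets $v_k$ be the average of the last $n$ observations. It then runs $N$ windows, during which it may change $z_k$. It holds $z_k$ for the rest of the epoch.

**Windows.** A *window* consists of $p$ consecutive *blocks* of ticks, and the agent's variable is constant during it. A block ends at its $n$th tick, or earlier as soon as some run of consecutive ticks in it satisfies
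$$\sum(v_k-y)\ge n\epsilon.$$
The *reading* of a window is the average observation in its first block. The $N$ windows always end before the last tick of the epoch.

**Rounds.** The windows are used for up to $\kappa^2$ rounds. In a round, let $c_k$ be the midpoint of
$$I_k=(1-1/\kappa)z_k+[0,1/\kappa].$$
The agent holds $c_k$ unless stated otherwise. It numbers its windows from 1 at the start of the round. In windows $1,\dots,\rho$ it holds the midpoint of the previous round, or $z_k$ in the first round. The round has four stages.

1. *Baseline.* Let $b_k$ be the reading of window $\rho^3$, and let $a_k=(\epsilon+(v_k-b_k)^+)/(20\kappa^2)$. The *drop* of a later window is $(b_k-\text{reading})/a_k$. The window is *loud* if its drop is at least 1.

2. *Test.* After window $\rho^4$ come $\rho^{11}$ *slots* of $\rho$ windows each. At the start of each slot, the agent tosses a coin with probability of heads $q=\rho^{-5}$. On heads it *beeps*: it spends the slot at the left endpoint of $I_k$ if the slot is odd, and at the right endpoint otherwise. It becomes a *candidate* if, for one endpoint, more than half of its beeps there begin with a window of drop at least 4. It fixes one such endpoint as its *signal*.

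3. *Tournament.* After window $\rho^{14}$ come $\rho^{15}$ slots. Candidates toss coins as before and beep at their signal. A candidate withdraws as soon as it has a loud window outside its own beeps. At the end, a remaining candidate is a *leader*. Any other agent that had a loud window in this stage is a *follower*. An agent that is neither sets $z_k=c_k$ and ends its rounds.

4. *Search.* Followers start listening after window $\rho^{18}$. After window $\rho^{19}$, the leader starts the search described below.

An agent whose rounds are over holds $z_k$ in its remaining windows. Rounds unfinished after $N$ windows are abandoned, and instructions that cannot be carried out are ignored.

**Messages.** A message has $\kappa^4$ bits. For each bit, the leader pauses at $c_k$ for $\rho$ windows and then sends a *pulse*: it holds its signal for $\rho$ windows to send 0, or $\rho^3$ windows to send 1. A follower reads each maximal run of loud windows as 0 if it has at most $\rho^2$ windows, and as 1 otherwise.

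After each message, the agents number their windows from 1 again. The leader does so when its last pulse ends, and a follower after the window that closes the last run by not being loud. All hold $c_k$ in the new windows $1,\dots,\rho$.

**The search.** In each round, agent $k$ draws independent labels $\ell_k(1),\dots,\ell_k(\kappa^2)$ uniformly from $\{1,\dots,\kappa^2\}$. For $\theta\in[0,1]^{\kappa^2}$, define $\mathbf x^i(\theta)$ by
$$x^i_k(\theta)=(1-1/\kappa)z_k+\theta_{\ell_k(i)}/\kappa.$$
For each $i$, the leader applies the procedure of Lemma 3 to $\theta\mapsto f(\mathbf x^i(\theta))$, with $\hat v$ equal to its own $v_k$. The coordinates of the queries are multiples of $2^{-3\kappa}$, so a query fits in a message.

After the message (query, $i,\theta$), each agent holds $x^i_k(\theta)$ in windows $\rho+1,\dots,\rho^4$. The answer is the leader's reading of window $\rho^3$. Followers resume listening after window $\rho^5$, and the next message starts after window $\rho^6$.

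Finally, if the largest answer is at least $\hat v$, the leader sends (adopt, $i,\theta$) for the corresponding query, and each agent sets $z_k=x^i_k(\theta)$. Otherwise it sends (keep). The window 1 that follows this message begins the next round.

Our main result is the following.

**Theorem 1.** *Under (A1) and (A2), for every concave $f:[0,1]^K\to[0,1]$ and every scheduler:*

*(a) For all $T\ge1$,*
$$E\,R(T)\le C(\kappa_0+\log T)^{100}\sqrt T+C_0.$$
*Here $C$ is an absolute constant and $C_0$ depends only on $B$. One can take $C_0=0$ if $\kappa_0\ge B$.*

*(b) Almost surely, $R(T)=O(\sqrt T\log^{100}T)$ as $T\to\infty$.*

*(c) If $f$ is continuous, then $f(\mathbf x(t))\to f^*$ almost surely. In particular, $\mathbf x(t)\to\mathbf x^*$ if the maximizer $\mathbf x^*$ is unique.*

With $\kappa_0=\kappa_*$, the algorithm uses no knowledge of $K$, $\tau$ or $\sigma$. If $B$ is known, (a) gives a bound that is polynomial in $B$.

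The second result concerns weaker timing assumptions.

**Theorem 2.** *(a) For every $\phi:\mathbb N\to\mathbb N$, there is an algorithm, the same for all agents, that satisfies Theorem 1(c) when (A1) is replaced by the assumption that every agent's $i$th tick occurs by step $\phi(i)$, for all $i$.*

*(b) No algorithm satisfies Theorem 1(c) under all schedules in which every agent has infinitely many ticks. This holds even if $K=2$ is known, the agents may use different rules, the schedule is deterministic, and the noises are independent standard normal variables.*

## 3. Proof Outline

From now on, the constants in $O(\cdot)$ are absolute. Let $\mathbf z(j)$ be the vector of stored values with which the agents enter epoch $j$, and put $\Delta_j=f^*-f(\mathbf z(j))$. Let $t_j$ be the first step at which some agent starts a window of epoch $j$.

The Appendix shows that an epoch with $\kappa_j\ge B$ is *good* with probability at least $1-2^{-3\kappa_j}$, and that a good epoch has three properties. First,
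$$\Delta_{j+1}\le12\kappa_j/\sqrt{s_j}.\tag{1}$$
Second, for every set $J$ of steps in $[t_j,t_{j+1})$,
$$\sum_{t\in J}(f^*-f(\mathbf x(t)))\le|J|\max\{\Delta_j,\Delta_{j+1}\}+O(\kappa_j^{73}\sqrt{s_j}).\tag{2}$$
Third, for every $t\in[t_j,t_{j+1})$ there is a point $\mathbf z$ with
$$\|\mathbf x(t)-\mathbf z\|_\infty\le2/\kappa_j,\qquad f(\mathbf z)\ge f^*-\Delta_j-1/\sqrt{s_j}.\tag{3}$$
Nothing is assumed about earlier epochs, so the algorithm recovers from its failures.

These properties imply Theorem 1. Note that $\kappa_{j+1}\le2\kappa_j$. If $\kappa_j\ge B$, then $s_j<t_j\le3\kappa_j^{35}s_j$ by (A1), and for $j\ge2$,
$$t_{j+1}=O(\kappa_j^{179}s_{j-1}).\tag{4}$$

Suppose that epochs $j-1$ and $j$ are good and that $t_j\le T$. At most $\sqrt{Tt_{j+1}}$ steps lie in $[t_j,t_{j+1})\cap[1,T]$. By (1), (2) and (4), their regret is at most
$$\sqrt{Tt_{j+1}}\,\frac{12\kappa_j}{\sqrt{s_{j-1}}}+O(\kappa_j^{73}\sqrt T)=O(\kappa_j^{91}\sqrt T).$$
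At most $\log_2T$ epochs have $s_j<T$, and each has $\kappa_j=O(\kappa_0+\log T)$. These terms therefore add up to $O((\kappa_0+\log T)^{92}\sqrt T)$.

Let $j_0$ be the first epoch with $\kappa_j\ge B$. For $j>j_0$, the probability that epoch $j-1$ or $j$ is not good is at most $2\cdot2^{-3\kappa_{j-1}}$. By (4) and $s_{j-1}\le2^{\kappa_{j-1}}$, these failures add $O(1)$ in total to the expected regret.

The steps before $t_{j_0+1}$ remain. If $j_0=1$, they contribute at most $\sqrt{Tt_2}=O(\kappa_0^{54}\sqrt T)$. Otherwise $\kappa_{j_0-1}<B$, so $t_{j_0+1}$ is bounded by a function of $B$. This proves (a).

By the Borel–Cantelli lemma, almost surely all but finitely many epochs are good. The same sum then gives (b). Also $\Delta_j\to0$ by (1), so (3) and the uniform continuity of $f$ give (c).

## 4. Conclusions

For concave functions on a box, the absence of links, identities and a common clock does not change the exponent of the optimal regret. For convergence, any prescribed bound on the lag of the clocks is enough, while no algorithm handles all lags at once.

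The algorithm establishes what is possible and is not meant for practice. Its logarithmic factor is very large, and the exponents were chosen to keep the proofs short. The best dependence on $K$ and $\tau$ remains open. So does the existence of a rule with the same regret that does not signal through the function.

## 5. Appendix: Proof of (1)–(3)

### Main Steps

Fix an epoch with $\kappa\ge B$. Inequalities that hold for all large $\kappa$ are used without comment, since $\kappa\ge\kappa_*$. Note that $2^{-\kappa/2}\le\epsilon\le1/4$. Define
$$\alpha=\kappa^{-14},\qquad v=f(\mathbf z(j)),\qquad g(\mathbf x)=\epsilon+(v-f(\mathbf x))^+.$$

Give step $t$ the *duration* $2g(\mathbf x(t))/(pn\epsilon)$. Below, "time" always refers to this clock. A block or window occupies the steps from its first tick up to, but excluding, the agent's next tick after it.

With high probability, the following properties hold whatever the agents do in their rounds (Lemma 4):
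$$|v_k-v|\le\alpha\epsilon,\ \text{ and all first windows start within one time unit;}\tag{5}$$
$$\text{every window lasts between }1\text{ and }\rho/5;\tag{6}$$
$$|\text{reading}-f(\mathbf x)|\le\alpha g(\mathbf x)\ \text{ if the point equals }\mathbf x\text{ throughout the window.}\tag{7}$$
Property (6) bounds the loss during the windows and yields (2).

It also orders the stages. Call a numbering of the windows *aligned* if all agents start window 1 within time $\rho/2$ of one another. Since $\rho/2+i\rho/5<\rho i-1$, in an aligned numbering
$$\text{window }i\text{ of any agent ends before window }\rho i\text{ of any agent starts.}\tag{8}$$

Using (8), we show that a round either stops at a nearly optimal point or elects exactly one leader (Lemma 5). The leader's messages are received correctly (Lemma 6). Its search multiplies the gap by at most $1-1/\kappa$, up to an error of $11\epsilon$, which yields (1) and (3) (Lemma 7).

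### Preliminary Calculations

The first two lemmas contain all the probability estimates. The epoch is *good* if the conclusions of both hold.

**Lemma 1.** *With probability at least $1-2^{-4\kappa}$, for every agent and every run of at most $n$ consecutive ticks of its epoch,*
$$\Big|\sum\big(y-f(\mathbf x(t))\big)\Big|\le\kappa^2\sqrt n.$$

*Proof.* Let $\zeta=y-f(\mathbf x(t))$ at a tick with noise $\eta$. Then $|\zeta|\le\min\{|\eta|,2\sqrt n\}$ and $|\zeta-\eta|\le\eta^2/\sqrt n$. Since $e^u\le1+u+u^2$ for $|u|\le1$, conditionally on the past,
$$E\,e^{\pm\zeta/(2\sqrt n)}\le1+\frac{\sigma^2}{2n}+\frac{\sigma^2}{4n}\le e^{\kappa/n}.$$
A tick is scheduled before its noise is drawn, so these bounds multiply along a run. By Markov's inequality, a given run violates the claim with probability at most $2e^{\kappa-\kappa^2/2}$. There are at most $\kappa\rho^{144}4^\kappa$ runs. ∎

List the tosses of a test or tournament chronologically, breaking ties in a fixed order. A toss is *exposed* if a beep started by an earlier toss of another agent in that list is still in progress. Let $S$ be the number of slots of the stage. A round starts when its first agent starts it.

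**Lemma 2.** *With probability at least $1-2^{-4\kappa}$, the following statements hold in every round. A list of tosses that is too short is completed with independent tosses.*

1. *Each test or tournament has at most $2q\kappa S$ heads. Its first $2q\kappa^2\rho S$ exposed tosses include at most $4q^2\kappa^2\rho S$ heads.*
2. *In the test, each agent has at least $\rho^6/4$ heads among its $\rho^{11}/2$ tosses for each endpoint.*
3. *The first $\rho^{14}$ tournament tosses made at least $\rho^{15}$ time units after the start of the round include at least $\rho^9/2$ heads.*
4. *For some $i$, the labels $\ell_1(i),\dots,\ell_K(i)$ are distinct.*

*Proof.* Whether a toss belongs to any one of these lists is determined before it is made. Each list therefore consists of independent tosses with probability of heads $q$, whatever the scheduler does. A stage has at most $\kappa S$ tosses.

Statements 1–3 thus compare binomial variables with twice or half their means, and every mean $\mu$ is at least $2\kappa^2\rho^2$. By Chernoff's bound, each of the $O(\kappa^3)$ comparisons fails with probability at most $e^{-\mu/8}\le e^{-\rho^2}$.

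For each $i$, two labels coincide with probability at most $\binom K2/\kappa^2\le1/2$. So statement 4 fails in a given round with probability at most $2^{-\kappa^2}$. ∎

The next lemma describes the leader's search. It finds a point where a smooth function approximately touches a convex one from above. At that point the subgradients are approximately known, without any smoothness of $f$.

**Lemma 3.** *Let $M=\kappa^2$, let $F:[0,1]^M\to[0,1]$ be concave, and let $\hat v$ be given with $|\hat v-v|\le\alpha\epsilon$. Suppose that a query at a point $\theta$ of the grid of mesh $2^{-3\kappa}$ returns $F(\theta)$ with error at most $\alpha(\epsilon+(v-F(\theta))^+)$. There is a deterministic procedure with at most $\kappa^{23}$ queries whose largest answer $Y$ satisfies*
$$\sup F\le\max\{\hat v,Y\}+9\epsilon.$$

*Proof.* **Rounding.** Let $D=[\epsilon,1-\epsilon]^M$. To query $\theta\in D$, use a nearest grid point $\theta'$. The points $\theta\pm(\theta'-\theta)/(\alpha\epsilon)$ lie in the cube, so concavity gives $|F(\theta')-F(\theta)|\le\alpha\epsilon$. The answer $\hat F(\theta)$ therefore satisfies
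$$|\hat F(\theta)-F(\theta)|\le3\alpha(\epsilon+(v-F(\theta))^+).\tag{9}$$

**Ellipsoids.** We use the shallow-cut lemma [12, Section 3.3]. For a unit vector $\mathbf e$, the set
$$\{\mathbf u:\|\mathbf u\|\le1,\ \mathbf e'\mathbf u\le1/(2M)\}$$
lies in an ellipsoid whose volume is at most $e^{-1/(20M)}$ times that of the unit ball. Explicitly, its center is $-\mathbf e/(2M+2)$, its semi-axis along $\mathbf e$ is $1-1/(2M+2)$, and its other semi-axes are $\sqrt{(M^2-1/4)/(M^2-1)}$.

Start from the ball of radius $\kappa$ around the center of the cube, and make $\kappa^6$ such cuts. To choose a cut, use coordinates $\mathbf u$ in which the current ellipsoid is the unit ball. If $D$ does not contain the ball $\|\mathbf u\|\le1/(2M)$, a facet of $D$ gives a cut that removes no point of $D$.

**Local search.** Otherwise, query the center and put
$$w=\max\{\hat v,\hat F(0)\}+4\epsilon,\qquad G=\max\{w-F,\epsilon\},\qquad\hat G=\max\{w-\hat F,\epsilon\}.$$
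The function $G$ is convex. Since $w\ge v+\epsilon$, (9) gives $|\hat G-G|\le3\alpha G$. Also $\hat G\le4$ and $\hat G(0)\ge4\epsilon$.

Let $\lambda=\kappa^7$, $h=\kappa^{-10}$ and
$$\Phi(\mathbf u)=\ln\hat G(\mathbf u)-\lambda\|\mathbf u\|^2.$$
Starting at $\mathbf u=0$, query the $2M$ neighbors $\mathbf u\pm h\mathbf e_i$. Move to one that raises $\Phi$ by at least $\lambda h^2=\kappa^{-13}$, retain its answer, and repeat until there is no such neighbor.

Since $\ln(1/\epsilon)\le\kappa$, there are at most $\kappa^{14}$ moves, and the current point always satisfies $\|\mathbf u\|\le\kappa^{-3}$ and $\hat G(\mathbf u)\ge4\epsilon$. In particular, all queries lie in $D$, and their number over all cuts is at most $\kappa^{23}$.

At the final point, because $\ln\frac{1+3\alpha}{1-3\alpha}\le\kappa^{-13}$,
$$\ln\frac{G(\mathbf u\pm h\mathbf e_i)}{G(\mathbf u)}\le\pm2\lambda hu_i+3\kappa^{-13}.$$
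The right side has absolute value at most $3\kappa^{-6}$. Hence
$$\frac{G(\mathbf u\pm h\mathbf e_i)}{G(\mathbf u)}\le1\pm2\lambda hu_i+10\kappa^{-12}.$$
A subgradient $\xi$ of $G$ at $\mathbf u$ satisfies $\pm h\xi_i\le G(\mathbf u\pm h\mathbf e_i)-G(\mathbf u)$. Thus $|\xi_i/G(\mathbf u)-2\lambda u_i|\le10\kappa^{-2}$ for all $i$, and
$$\|\xi/G(\mathbf u)-2\lambda\mathbf u\|\le10/\kappa.$$

Cut with $\mathbf e=\mathbf u/\|\mathbf u\|$, or with any unit vector if $\mathbf u=0$. A point $\tilde{\mathbf u}\in D$ removed by this cut has $\mathbf u'(\tilde{\mathbf u}-\mathbf u)\ge0$ and $\|\tilde{\mathbf u}-\mathbf u\|\le2$. Since $G(\mathbf u)>3\epsilon$,
$$G(\tilde{\mathbf u})\ge G(\mathbf u)(1-20/\kappa)>\epsilon.$$
Therefore $F(\tilde{\mathbf u})<w\le\max\{\hat v,Y\}+4\epsilon$.

**Volume.** Choose $\theta^\circ$ with $F(\theta^\circ)\ge\sup F-\epsilon$. The set $(1-4\epsilon)\theta^\circ+[\epsilon,3\epsilon]^M$ lies in $D$ and has volume $(2\epsilon)^M$. By concavity, $F\ge\sup F-5\epsilon$ on it. The last ellipsoid has volume at most $(2\kappa)^Me^{-\kappa^4/20}<(2\epsilon)^M$. So some point of this set was removed, and the claim follows. ∎

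### Proofs of the Main Steps

Assume from now on that the epoch is good. We begin with the clock.

**Lemma 4.** *Properties (5)–(7) and (2) hold.*

*Proof.* Every agent has finished the previous epoch by step $\tau s\le n$, before anyone starts to measure $v_k$. For the same reason, nobody starts a window of the next epoch until everyone has finished this one.

From step $\tau s$ until the earliest end of a first window, the point is $\mathbf z(j)$. For the agent whose first window ends earliest, Lemma 1 gives
$$|v_k-v|\le\kappa^2/\sqrt n\le\alpha\epsilon.$$
On each run of at most $n$ of its ticks, it follows that
$$\Big|\sum(v_k-y)-\sum(v-f(\mathbf x(t)))\Big|\le2\kappa^2\sqrt n\le n\epsilon/2.\tag{10}$$
No block of that first window ends early, so the window contains $pn$ ticks.

Every agent starts its first window by step $\tau(s+2n+1)\le3\kappa n<pn$. Thus all the $v_k$ are measured at $\mathbf z(j)$, and the last two displays hold for all agents. The first windows start within time $3\kappa n\cdot2/(pn)<1$. This proves (5).

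The sum of $g$ over the ticks of any block is at least $n\epsilon/2$. This follows from $g\ge\epsilon$ if the block has $n$ ticks, and from (10) otherwise. So a window lasts at least 1.

If the point equals $\mathbf x$ throughout a block of $m$ ticks, then $mg(\mathbf x)\ge n\epsilon/2$. The average observation has error at most $\kappa^2\sqrt n/m\le2\kappa^{-15}g(\mathbf x)$, which proves (7).

For the upper bound in (6), divide a window into *pieces*: maximal intervals that lie in one block and on which the point $\mathbf x$ is constant. Suppose a piece contains $m$ ticks of the agent. If $m\ge1$, the first $m-1$ did not end the block, so (10) gives $(m-1)(v-f(\mathbf x))\le3n\epsilon/2$. Since $m\le n$ and $g\le2$, in all cases $(m+1)g(\mathbf x)\le4n\epsilon$. The piece has at most $\tau(m+1)$ steps, so it lasts at most $8\kappa/p=1/(2\kappa)$.

Let the window last $L$. Another agent changes its variable only at the boundaries of its own windows, so at most $L+1$ times during this one. There are therefore at most $p+\kappa(L+1)$ pieces, and
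$$L\le\frac{p+\kappa(L+1)}{2\kappa}.$$
This gives $L\le16\kappa+1\le\rho/5$, which proves (6).

By (5) and (6), the windows of all agents cover an interval that begins at step $t_j$ and lasts at most $1+N\rho/5$. On it, $f^*-f(\mathbf x(t))\le\Delta_j+g(\mathbf x(t))$, and the sum of $g$ is at most
$$(1+N\rho/5)\,pn\epsilon/2=O(\kappa^{73}\sqrt s).$$
After this interval and until $t_{j+1}$, the point is $\mathbf z(j+1)$. This proves (2). ∎

The remaining lemmas use the timing and the noise only through (5)–(7). We analyze the rounds as if the agents never ran out of windows, and check in Lemma 7 that they do not. Let $\mathbf c$ be the vector of midpoints of a round.

**Lemma 5.** *In a round that starts aligned, one of the following occurs.*

1. *All agents end their rounds with $\mathbf z=\mathbf c$, and $f^*-f(\mathbf c)\le\epsilon$.*
2. *There is exactly one leader, and all other agents are followers. A window throughout which the point is $\mathbf c$ is not loud. A window throughout which the leader holds its signal and the others hold their midpoints is loud.*

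*Proof.* By (8), each $b_k$ is read at $\mathbf c$. Tests end by window $\rho^{13}$ and tournaments by window $\rho^{17}$. So (8) also shows that no two of the four stages overlap, even across agents.

**Drops.** Put $a=g(\mathbf c)/(20\kappa^2)$ and $d(\mathbf x)=(f(\mathbf c)-f(\mathbf x))/a$. By (5) and (7), $|a_k/a-1|\le2\alpha$. Also $g(\mathbf x)\le g(\mathbf c)+a|d(\mathbf x)|$. For a window spent at $\mathbf x$, the difference $b_k-\text{reading}$ is therefore within $a\alpha(40\kappa^2+|d(\mathbf x)|)$ of $a\,d(\mathbf x)$. Hence
$$|\text{drop}-d(\mathbf x)|\le(1+|d(\mathbf x)|)/100.\tag{11}$$

**Collisions.** Call a beep *solo* if it overlaps no other beep. A beep lasts at most $\rho^2/5$, and the tosses of an agent are at least $\rho$ apart. Each beep thus exposes at most $\kappa\rho$ tosses. By Lemma 2, a stage has at most $2q\kappa^2\rho S$ exposed tosses, and so at most $4q^2\kappa^2\rho S$ exposed heads.

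If two beeps overlap, the later toss is exposed. Each exposed head accounts for its own beep and at most $K-1$ beeps in progress. The number of beeps that are not solo is thus at most
$$4q^2\kappa^3\rho S\le\rho^{-6}S/4.\tag{12}$$

**The test.** Here the bound (12) is $\rho^5/4$. By Lemma 2, more than half of each agent's beeps at each endpoint are solo. Associate with an endpoint the value of $d$ when that agent alone moves there. By (11), every signal has $d\ge3$, and an agent with an endpoint where $d\ge5$ becomes a candidate.

**No candidate.** In this case no tournament window is loud, so all agents stop at $\mathbf c$. This point is interior to the cube, so $f$ has a supergradient $\xi$ there. Moving $c_k$ by $1/(2\kappa)$ against the sign of $\xi_k$ lowers $f$ by at least $|\xi_k|/(2\kappa)$. Hence $|\xi_k|\le10\kappa a$, and
$$f^*-f(\mathbf c)\le\sum_k|\xi_k|\le\frac{g(\mathbf c)}2\le\frac{\epsilon+f^*-f(\mathbf c)}2.$$
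This gives the first alternative.

**At least one candidate.** Some candidate never withdraws. This is clear if the tournament has no beep. Otherwise, take a beep that ends last. Its author had not withdrawn before it, and all its later tournament windows are spent at $\mathbf c$.

Measure time from the start of the round. By (6), all agents are in the tournament throughout $[\rho^{15},\rho^{16}]$. A candidate that never withdraws tosses at least once every $\rho^2/5$ time units. So the $\rho^{14}$ tosses in statement 3 of Lemma 2 are all made, and their slots lie in that interval.

These tosses produce at least $\rho^9/2$ beeps, and by (12) one of them is solo. It lasts at least $\rho$, so it contains a complete window of every other agent. These windows are loud by (11). All other agents therefore become followers, and the author of this beep must be the candidate that never withdraws. The statements about loudness follow from (11). ∎

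We next check that the leader is understood.

**Lemma 6.** *In the second case of Lemma 5, every message is decoded correctly and is followed by an aligned numbering. The answer to a query at $\mathbf x$ has error at most $\alpha g(\mathbf x)$.*

*Proof.* Argue by induction on the messages. By (8), all agents are at $\mathbf c$ before any follower starts listening, and all followers are listening before the message starts.

By (6), each pause and each pulse contains a complete window of every follower, and no window meets two pulses. Windows inside a pulse are loud, and windows that meet no pulse are not. Each pulse therefore produces exactly one maximal run of loud windows, whatever the readings of the windows that straddle its ends.

A short pulse meets at most $\rho^2/5+2\le\rho^2$ windows. A long pulse contains at least $5\rho^2-2>\rho^2$ windows. So every bit is read correctly.

Each follower restarts its numbering within two windows, hence within time $2\rho/5$, after the last pulse ends. During that time all agents still hold $\mathbf c$. Thus the new numbering is aligned.

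For a query, (8) shows that all agents hold the requested point throughout the leader's window $\rho^3$. The error bound is then (7). ∎

It remains to combine the rounds.

**Lemma 7.** *The rounds end within the $N$ windows, and (1) and (3) hold.*

*Proof.* The first round starts aligned by (5), and the later ones by Lemma 6. In one round, the leader uses at most
$$\rho^{19}+(\kappa^{25}+1)(2\kappa^4\rho^3+\rho^6)\le\rho^{33}$$
windows. So a round, with or without a leader, lasts less than $\rho^{34}$. All rounds are over before time $\kappa^2\rho^{34}<N$. Since each window lasts at least 1, no agent runs out of windows.

We claim that the stored vector satisfies $f(\mathbf z)\ge v-\epsilon$ after every round. This holds initially, and also after a round with no leader, by Lemma 5. Consider a round with a leader that changes $\mathbf z$ into $\tilde{\mathbf z}$, and let $Y$ be the largest answer.

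If $Y<\hat v$, then $f(\tilde{\mathbf z})=f(\mathbf z)\ge v-\epsilon\ge\hat v-2\epsilon$.

If $Y\ge\hat v$, put $\delta=(v-f(\tilde{\mathbf z}))^+$. By (5) and Lemma 6, $\delta\le\alpha\epsilon+\alpha(\epsilon+\delta)$. Hence $\delta\le\epsilon$ and $f(\tilde{\mathbf z})\ge Y-2\epsilon$.

In both cases the claim is preserved, and
$$f(\tilde{\mathbf z})\ge\max\{\hat v,Y\}-2\epsilon.$$

For an index $i$ with distinct labels, the affine map $\mathbf x^i$ has range $(1-1/\kappa)\mathbf z+[0,1/\kappa]^K$. By concavity, the supremum of $f$ on this set is at least $(1-1/\kappa)f(\mathbf z)+f^*/\kappa$. Lemma 3 now gives
$$f^*-f(\tilde{\mathbf z})\le(1-1/\kappa)(f^*-f(\mathbf z))+11\epsilon.$$
After $\kappa^2$ such rounds, the gap is at most $e^{-\kappa}+11\kappa\epsilon\le12\kappa\epsilon$. If some round has no leader, the final gap is at most $\epsilon$. This proves (1).

Finally, an agent's variable is always within $1/\kappa$ of its stored value, and a round changes that value by at most $1/\kappa$. The numbers of rounds completed by two agents never differ by more than one. So $\mathbf x(t)$ is within $2/\kappa$ of one of the successive stored vectors. Together with the claim, this proves (3). ∎

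## 6. Appendix: Proof of Theorem 2

**Part (a).** We keep the rounds and change the windows. Number the epochs from $j=4$. In epoch $j$, take $\kappa=\kappa_*+j$ and $s=2^j$, and define the other parameters from these as before.

An epoch now consists of $N+2$ *periods*. Number the periods consecutively across epochs. Period $i$ consists of ticks $m_i+1,\dots,m_{i+1}$, where
$$m_1=0,\qquad m_{i+1}=\max\{\phi(m_i+1),\,m_i+n\}.$$
Its reading is the average of its first $n$ clipped observations. The agent holds $z_k$ in the first two periods of an epoch and takes the reading of the second as $v_k$. The other $N$ periods serve as windows.

Every agent starts period $i$ at a step in $(m_i,m_{i+1}]$. Choose a deterministic increasing clock on which these steps begin at times in $[2i,2i+1]$. Every period then lasts between 1 and 3. All agents start period $i$ before anyone starts period $i+1$, so each $v_k$ is measured at $\mathbf z(j)$.

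Once $\kappa\ge\max\{K,\sigma^2\}$, apply the estimate in the proof of Lemma 1 to the $K(N+2)$ readings of the epoch. It gives (5)–(7) with probability at least $1-2^{-4\kappa}$. Lemmas 2, 3 and 5–7 apply unchanged. Thus, almost surely, (1) and (3) hold in all but finitely many epochs, and convergence follows as in Section 3. ∎

**Part (b).** Exact coordinate ascent is well known to stall on a nonsmooth ridge. We show that the scheduler can force any convergent algorithm to imitate it. Let $\mathbf x(0)=0$ and
$$f(x_1,x_2)=1-\tfrac12|x_1-x_2|-\tfrac18\big[(1-x_1)^2+(1-x_2)^2\big].$$
This function is concave, takes values in $[0,1]$, and has the unique maximizer $(1,1)$. For each $u$, the unique maximizer of $f(\cdot,u)$ is $u$.

Suppose that a pair of rules satisfies Theorem 1(c) under all the schedules in question. Apply this to the function $(x_1,x_2)\mapsto f(x_1,u)$. It shows that if agent 1 observes noisy values of $f(\cdot,u)$ from the start, its variable converges to $u$ almost surely.

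Now run the rules on $f$ with any deterministic schedule up to step $t$, and let only agent 1 be active afterwards. Let $H_k$ consist of agent $k$'s coins and observations up to step $t$. Let $\mu_k$ be the law of $H_k$ when the observations are replaced by independent standard normal variables. Normal densities are positive, so for every objective the law of $(H_1,H_2)$ is equivalent to $\mu_1\otimes\mu_2$.

It follows that, for each $u$ and $\mu_1$-almost every $H_1$, agent 1 converges almost surely to $u$ when it continues from $H_1$ against $f(\cdot,u)$. The value $x_2(t)$ is a function of $H_2$. By Fubini's theorem, in the actual run the variable of agent 1 converges almost surely to $x_2(t)$. The same holds with the agents exchanged.

We can therefore let the agents take turns, choosing the deterministic length of each turn given the earlier lengths. Make turn $i\ge1$ so long that, at its end, $|x_1-x_2|\le2^{-i-2}$ with probability at least $1-2^{-i-2}$. Both agents have infinitely many ticks. With probability at least $3/4$, both variables are at most $1/4$ at the end of every turn. On that event $f(\mathbf x(t))$ does not converge to $f^*$, a contradiction. ∎

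## References

[1] N. Abramson. The ALOHA system: another alternative for computer communications. *AFIPS Fall Joint Computer Conference*, 1970.

[2] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. arXiv:1107.1744.

[3] P. Alatur, K. Levy, A. Krause. Multi-player bandits: the adversarial case. arXiv:1902.08036.

[4] W. Ba, T. Lin, J. Zhang, Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856.

[5] D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] E. Boursier, V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. arXiv:1809.08151.

[7] W. Chang, A. Karthik. Multiplayer information asymmetric bandits in metric spaces. arXiv:2503.08004.

[8] A. Cornejo, F. Kuhn. Deploying wireless networks with beeps. *DISC*, 2010.

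[9] C. Dwork, N. Lynch, L. Stockmeyer. Consensus in the presence of partial synchrony. *J. ACM* 35, 1988.

[10] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. arXiv:cs/0408007.

[11] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] X. Hu, Prashanth L. A., A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087.

[14] J. Kiefer, J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23, 1952.

[15] T. Lattimore. Bandit convex optimisation. arXiv:2402.06535.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

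[17] E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.

[18] Y. Shen, Y. Zhang, S. Nivison, Z. Bell, M. Zavlanos. Asynchronous zeroth-order distributed optimization with residual feedback. arXiv:2109.13866.

[19] J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automatic Control* 37, 1992.

[20] Y. Tang, Z. Ren, N. Li. Zeroth-order feedback optimization for cooperative multi-agent systems. arXiv:2011.09728.

[21] J. Walrand. Convergence of a distributed Kiefer-Wolfowitz algorithm. arXiv:2008.12856.
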